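# Beyond the Phase Transition: Each Cluster Has a Single Blind Density in the Random Interconnection Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random interconnection model of Chen and Hero, $K$ arbitrary graphs are joined by independent edges of probability $p$, and spectral clustering breaks down once $p$ passes a threshold. We ask for how many values of $p$ a given family of clusters can be hidden from every method. The answer is essentially at most $K$. We attach to each graph $H$ one number $\pi(H)$, its blind density. For clusters of comparable sizes, a polynomial-time algorithm that knows neither $p$ nor $K$ misclassifies a fraction $O(\log S/S)$ of the $n$ nodes and selects the correct model order whenever $S=n\min_k(\sqrt p-\sqrt{\pi(H_k)})^2$ exceeds a constant. No density, expansion or spectral assumption is placed on the clusters, and every $p\ge1/n$ is allowed. The rate is optimal, including the logarithm. Averaged over $p$, the optimal worst-case number of misclassified nodes is $\Theta(\sqrt n)$.

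**Index terms:** community detection, model selection, phase transition, semidefinite programming, semirandom graphs.

## I. Introduction

Graph clustering divides the nodes of a network into groups. Edges within a group usually reflect real relations and are hard to model, while edges between groups are more plausibly noise. The random interconnection model (RIM) of Chen and Hero [1] formalizes this view: the clusters are arbitrary graphs, and only their interconnections are random.

For a common interconnection probability $p$, the analysis in [1], [2] finds a critical value $p^*$ above which spectral graph clustering (SGC) fails. With two clusters of equal size, $p^*$ is the smaller algebraic connectivity divided by the cluster size. It can be zero, as it is for stars. Some failure is unavoidable, since Erdős–Rényi clusters of density $p$ leave no trace of the partition. Such clusters, however, are invisible only near one value of $p$. Could better designed clusters stay hidden over a whole interval of values, or even at many separate values?

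This paper shows that they cannot. The reason is easy to see without noise. Any two nontrivial bipartitions of a set separate a common pair of nodes. So if all weights across one cut equal $q$, and all weights across another equal $q'$, then $q=q'$. A cluster can therefore imitate a random interconnection at only one density.

We make two contributions. First, we prove a quantitative form of this principle that survives semidefinite relaxation, and we turn it into a polynomial-time algorithm for clustering and model order selection. Second, we prove matching lower bounds on the width of the exceptional windows and on the error outside them. The results cover sparse graphs, and a variant covers a growing number of clusters.

Sec. II reviews earlier work. Sec. III defines the model and the blind density. Sec. IV states the results, Sec. V describes the algorithm, and Sec. VI concludes. Proofs are in the appendix.

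## II. Related Work

### A. Phase transitions and recovery with arbitrary clusters

In the symmetric stochastic block model (SBM) with a fixed number of blocks and internal density $q$, recovery becomes possible when $S=n(\sqrt p-\sqrt q)^2$ is of constant order [3], [4]. The optimal error then decays exponentially in $S$ [5]. Feige and Kilian [6] allow an adversary to add internal edges and delete crossing edges.

Besides [1], [2], two papers are closest to ours. Makarychev, Makarychev and Vijayaraghavan [7] allow arbitrary clusters and also deletion of crossing edges. They recover a bisection approximately when both sides have edge expansion at least $Cnp$, and they note that recovery is impossible in general. Bhaskara et al. [8] prove exact recovery by the Fiedler vector when the internal degrees and the spectral gap are at least $C(np+\sqrt n)$.

These recovery guarantees all require $p$ to lie below a measure of internal connectivity. We know of no earlier guarantee that applies to all clusters and almost all $p$.

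### B. Model order selection and tests of randomness

The AMOS procedure of [1] runs SGC and then tests whether the resulting interconnections look random. We use such a test as the search criterion itself.

Several tools come from elsewhere. Related semidefinite programs appear in the analysis of sparse and corrupted SBMs [9], [10]. The noiseless principle above is familiar from modular decomposition [11]. Our refinement stage uses comparisons on a disagreement set, as in Scheffé tournaments [12], relaxations with pairwise distributions [13], and successive projections [14]. Theorem 3 uses approximate commutation to detect blocks, an idea found in [15]. The one external random matrix estimate we need is from [16].

## III. Random Interconnection Model and Soft Cuts

### A. Random interconnection model

The node set $V=\{1,\dots,n\}$ is partitioned into $V_1,\dots,V_K$, with $K\ge2$ and $n_k=|V_k|\ge\rho n$ for a fixed $\rho\in(0,1/2]$. Each $V_k$ carries an arbitrary simple graph $H_k$, which need not be connected. Nodes in different clusters are joined independently with probability $p$. We observe the adjacency matrix $\mathbf A$.

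Let $X^*_{ij}=1$ if $i$ and $j$ share a cluster, and $X^*_{ij}=0$ otherwise. The error $\mathrm{err}$ of an estimated partition is the least number of nodes that must change class to give the true partition. Write
$$h(p,q)=|\sqrt p-\sqrt q|,\qquad r(S)=\min\{1,\log(2+S)/S\},\quad r(0)=1 .$$
Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\rho$, and $n\ge n_0(\rho)$. Double sums run over ordered pairs.

### B. Soft cuts and the blind density

A *soft cut* on a set $W$ of $s$ nodes is a family $x=(x_i)_{i\in W}$ of Euclidean vectors of norm at most one. Define
$$d^x_{ij}=\|x_i-x_j\|^2,\qquad \mu(x)=\sum_i\|x_i\|^2,\qquad \omega(x,y)=\sum_i\|x_i\|^2\|y_i\|^2 .$$
Call $x$ *proper* if $\langle x_i,\sum_jx_j\rangle\le\frac s8\|x_i\|^2$ for every $i$. Examples are the indicator of a set of at most $s/8$ nodes, any soft cut with $\sum_jx_j=0$, and, for $s\ge8$, an orthonormal family $e$.

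Put $a_i=\|x_i\|^2$ and $b_i=\|y_i\|^2$. For any symmetric matrix $\mathbf M$,
$$\sum_{i,j}M_{ij}d^x_{ij}d^y_{ij}=\sum_{i,j}M_{ij}\Big(2a_ib_i+2a_ib_j-4a_i\langle y_i,y_j\rangle-4b_i\langle x_i,x_j\rangle+4\langle x_i\otimes y_i,x_j\otimes y_j\rangle\Big).\tag{1}$$
When $\mathbf M$ is the all-ones matrix, the last term has a nonnegative sum. Hence, for proper $x$ and $y$,
$$\sum_{i,j}d^x_{ij}d^y_{ij}\ \ge\ 2\mu(x)\mu(y)+s\,\omega(x,y).\tag{2}$$
Thus two soft cuts always separate many common pairs. For a graph $H$ on $W$ with adjacency matrix $\mathbf A^H$, the edge density on those pairs is
$$\operatorname{dens}_H(x,y)=\frac{\sum_{i,j}A^H_{ij}d^x_{ij}d^y_{ij}}{\sum_{i,j}d^x_{ij}d^y_{ij}}.\tag{3}$$
For integers $1\le m\le n$, set
$$\delta_m=\sqrt{\log(en/m)/m}\ \ge\ n^{-1/2},\qquad \eta_m(q)=\delta_m\sqrt q+\delta_m^2.\tag{4}$$
Let $\Lambda=\Lambda(\rho)$ be the constant fixed in Appendix C.

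**Definition.** Let $H$ have $s\in[\rho n,n]$ nodes. Say that $H$ *splits at* $(q,m)$, where $q\in[0,1]$, if there is a proper soft cut $x$ with $\mu(x)\ge m$ such that
$$|\operatorname{dens}_H(x,y)-q|\le\Lambda\,\eta_{m'}(q)\tag{5}$$
for all integers $1\le m'\le m$ and all proper $y$ with $\mu(y)\ge m'$.

For each isomorphism class, fix a split with the largest possible $m$, and let $x^\circ$ be its soft cut. The *blind density* is $\pi(H)=\operatorname{dens}_H(x^\circ,e)$. If $H$ has no split, put $\pi(H)=\lambda_2(\mathbf L_H)/s$, where $\lambda_j(\mathbf L_H)$ is the $j$-th smallest Laplacian eigenvalue.

The blind density depends on $H$, $n$ and $\rho$. It does not depend on $p$ or on the structure of the other clusters.

## IV. Blind Densities and Recovery Analysis

We first record that a graph can split only near its blind density.

**Lemma 1 (Uniqueness).** *If $H$ splits at $(q,m)$, then $h(q,\pi(H))\le6\Lambda\delta_m$. For every $H$,*
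$$\lambda_2(\mathbf L_H)/s\le\pi(H)\le\lambda_s(\mathbf L_H)/s .$$

The algorithm of Sec. V is designed so that making many mistakes forces some cluster to split near $p$. This gives the main result.

**Theorem 1 (Recovery away from the blind densities).** *Let $1/n\le p\le1$. With probability at least $1-6K/n^2$ over the inter-cluster edges, the following holds simultaneously for all choices of $H_1,\dots,H_K$. Put*
$$S=n\min_k h(p,\pi(H_k))^2 .$$
*Given only $\mathbf A$ and $\rho$, the polynomial-time algorithm of Sec. V returns a partition with*
$$\mathrm{err}\le Cn\,r(S).\tag{6}$$
*If $S\ge C$, it returns exactly $K$ classes.*

So for any fixed target accuracy, the algorithm succeeds unless $\sqrt p$ lies in one of $K$ windows of width $O(n^{-1/2})$. If $p$ is a constant distance from the blind densities, only $O(\log n)$ nodes are misclassified.

To compare with SGC, note that the nonzero eigenvalues of the expected Laplacian are $np$, with cluster-wise constant eigenvectors, and $\lambda_j(\mathbf L_{H_k})+(n-n_k)p$ for $j\ge2$. The informative eigenvectors come first exactly when $p<\min_k\lambda_2(\mathbf L_{H_k})/n_k$. By Lemma 1, no blind density lies in that range. Theorem 1 also covers all larger $p$, apart from the $K$ windows.

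**Corollary 1 (Special types of cluster).** *Let $H$ have $s\in[\rho n,n]$ nodes.*

*(a) If $H$ is complete, then $\pi(H)=1$.*

*(b) If $H$ has at most $s$ edges, then $\pi(H)\le C/n$.*

*(c) If $H$ is an Erdős–Rényi graph of density $q\ge1/n$, then $h(\pi(H),q)\le C/\sqrt n$ with probability at least $1-6/n^2$.*

Stars, for which $p^*=0$ in [1], are therefore recovered up to $o(n)$ nodes whenever $np\to\infty$. By (c), Theorem 1 reaches the SBM threshold up to a constant factor.

The rate in (6) is much slower than the exponential rate of the SBM. The next theorem shows that neither another algorithm nor another definition of $\pi$ can improve it. In the lower bounds, $n$ is even, there are two clusters of size $n/2$, and the estimator is told $p$ and returns two classes.

**Theorem 2 (Optimality).** *Let $0\le p_0<p_1\le1/2$ and $S=n\,h(p_0,p_1)^2$. For every estimator and every $[0,1]$-valued isomorphism invariant $\pi'$, there are clusters $H_1,H_2$ and $p\in\{p_0,p_1\}$ such that*
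$$n\min_kh(p,\pi'(H_k))^2\ge S/4\qquad\text{and}\qquad \mathbb P\big(\mathrm{err}\ge cn\,r(S)\big)\ge1/2 .$$

Averaging over $p$ gives a statement that does not mention blind densities.

**Corollary 2 (Average over the interconnection probability).** *For all fixed clusters, the algorithm satisfies*
$$\int_0^1\mathbb E_p[\mathrm{err}]\,dp\le C\sqrt n .$$
*For every estimator, there are clusters for which this integral is at least $c\sqrt n$.*

Finally, the phenomenon persists when $K$ grows. Let $\mathcal X$ be the set of positive semidefinite matrices with nonnegative entries and unit diagonal, and write $X_{ij}=\langle v_i,v_j\rangle$. For a suitable absolute constant $C_2$, consider the constraint
$$\sum_i\Big\|\sum_j(A_{ij}-p)(v_i-v_j)\xi_j\Big\|^2\le C_2^2\,np\,\|\xi\|^2\quad\text{for all }\xi\in\mathbb R^n.\tag{7}$$
This is a linear matrix inequality in $\mathbf X$.

**Theorem 3 (Many clusters).** *Let $K$ and the cluster sizes be arbitrary, and let $p\ge(\log n)/n$ be known. There is a graph invariant $\tilde\pi$, depending also on $n$, with the following property. With probability at least $1-2/n^2$, every minimizer $\widehat{\mathbf X}$ of $\sum_{i,j}X_{ij}$ over $\mathcal X$ subject to (7) satisfies*
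$$\sum_{i,j}|\widehat X_{ij}-X^*_{ij}|\le C\sum_kn_k^2\min\Big\{1,\frac{\sqrt n}{n_k\,h(p,\tilde\pi(H_k))}\Big\},$$
*where $C$ is absolute.*

For equal sizes, the relative error vanishes when $n\min_kh(p,\tilde\pi(H_k))^2\gg K^2$. This is the order of the Kesten–Stigum threshold for an SBM with comparable internal and external densities bounded away from one [3].

## V. Clustering and Model Order Selection Algorithm

The algorithm has a coarse stage, which estimates $p$, $K$ and the clusters, and a refinement stage, which is run once for each cluster. Put $\beta=\rho/48$. The tolerances $\tau_1,\tau\ge1$ depend only on $\rho$ and are fixed in Appendix C. For soft cuts on $V$, define
$$Q_m(x,y)=(\mu(x)+m)(\mu(y)+m)+n\,\omega(x,y).\tag{8}$$

### A. Coarse clustering and model order

Minimize $\sum_{i,j}X_{ij}$ over $q\in\{1/n,2/n,\dots,1\}$ and $\mathbf X\in\mathcal X$, subject to
$$\Big|\sum_{i,j}(A_{ij}-q)(1-X_{ij})d^y_{ij}\Big|\le\tau_1\eta_m(q)\,n\,(\mu(y)+m)\tag{9}$$
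for all $m$ and all soft cuts $y$ on $V$. This asks for the finest fractional partition whose interconnections look random. Let $(\hat p,\widehat{\mathbf X})$ be a minimizer.

Put $N_i=\{j:\widehat X_{ij}>1/2\}$, and measure the distance between sets by the size of their symmetric difference. Call $N_i$ *central* if it is within $2\beta n$ of $N_j$ for at least $\rho n/2$ indices $j$. Greedily choose a maximal family $U_1,\dots,U_{\widehat K}$ of central sets with pairwise distances greater than $6\beta n$. The selected model order is $\widehat K$.

### B. Refinement by pairwise tests

Fix $U=U_k$, and let $z_i=1$ on $U$ and $z_i=-1$ elsewhere. For a positive semidefinite matrix $\mathbf Z$ with unit diagonal, indexed by $\{0\}\cup V$, and for $\alpha,\gamma\in\{\pm1\}$, put
$$P_i(\alpha)=\tfrac12(1+\alpha Z_{0i}),\qquad P_{ij}(\alpha,\gamma)=\tfrac14(1+\alpha Z_{0i}+\gamma Z_{0j}+\alpha\gamma Z_{ij}).$$
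Call $\mathbf Z$ a *candidate* if, for all nodes and signs,
$$P_{ij}(\alpha,\gamma)\ge0,\qquad \sum_{j\in V}P_{ij}(\alpha,-z_j)\le3\beta n\,P_i(\alpha).\tag{10}$$
Every sign vector $\sigma$ that differs from $z$ in at most $3\beta n$ places gives a candidate $(1,\sigma)(1,\sigma)^T$.

Two candidates with Gram vectors $w_i$ and $w'_i$ have a *disagreement* $x=x(\mathbf Z,\mathbf Z')$. It is the soft cut $x_i=\frac12(w_0\otimes w_0'-w_i\otimes w_i')$, and it satisfies
$$\|x_i\|^2=\tfrac12(1-Z_{0i}Z'_{0i}),\qquad d^x_{ij}=\tfrac12(1-Z_{ij}Z'_{ij}).\tag{11}$$
Say that $\mathbf Z$ *passes against* $\mathbf Z'$ *with tolerance* $t$ if, for all $m$ and all soft cuts $y$ on $V$,
$$\Big|\sum_{i,j\in V}(A_{ij}-\hat p)\,\frac{(1-Z_{ij})(1+Z'_{ij})}4\,d^y_{ij}\Big|\le t\,\eta_m(\hat p)\,Q_m(x,y).\tag{12}$$
The test examines the pairs that $\mathbf Z$ separates and $\mathbf Z'$ does not.

**Algorithm 1 (Refinement of $U$).**

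1. Set $\mathbf Z'=(1,z)(1,z)^T$.
2. Among the candidates that pass against $\mathbf Z'$ with tolerance $\tau$, find $\mathbf Z$ maximizing $\mu(x(\mathbf Z,\mathbf Z'))$.
3. If $\mathbf Z'$ passes against $\mathbf Z$ with tolerance $2\tau$, return $\widehat U=\{i\in V:Z'_{0i}>0\}$.
4. Otherwise, replace $\mathbf Z'$ by its Frobenius projection onto the set of candidates that pass against $\mathbf Z$ with tolerance $\tau$. Go to step 2.

Each node is assigned to the first $\widehat U_k$ that contains it, or to class 1 if there is none. The algorithm returns a single class if a program is infeasible, if $\widehat K=0$, or if a loop exceeds the $O(n^6)$ bound proved in Appendix C.

### C. Computational complexity analysis

Fix $m$, a sign for the absolute value, and $q$ or $\mathbf Z'$. Then (9) and (12) each have the form
$$\langle\mathbf M,\mathbf Y\rangle\le b\quad\text{for all }\mathbf Y\succeq0\text{ with }Y_{ii}\le1,$$
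where $\mathbf Y$ is the Gram matrix of $y$, and $\mathbf M$ and $b$ are affine in the unknown. By duality, this holds if and only if some diagonal $\boldsymbol\Theta\succeq0$ satisfies $\mathbf M\preceq\boldsymbol\Theta$ and $\operatorname{trace}\boldsymbol\Theta\le b$. The objective in step 2 is affine in $\mathbf Z$ by (11).

The algorithm therefore solves $O(n^6)$ semidefinite programs of polynomial size. As usual, we count each as a polynomial-time step and ignore numerical rounding.

## VI. Conclusion

Under the homogeneous RIM, each cluster can obstruct recovery near at most one value of $p$. The obstruction is no wider, up to a constant factor, than that of an Erdős–Rényi cluster. Elsewhere, on both sides of the spectral threshold, the model order and the clusters can be found in polynomial time at the optimal rate. The algorithm has large constants and is not meant for practical use. Faster algorithms, sharp constants, and the optimal rate for growing $K$ remain open.

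## Appendix

### A. Proof of Lemma 1

For $B\ge1$,
$$|q-q'|\le B\big(\eta_m(q)+\eta_m(q')\big)\quad\Longrightarrow\quad h(q,q')\le3B\delta_m.\tag{13}$$
Indeed, with $t=\sqrt q+\sqrt{q'}$, the hypothesis reads $h(q,q')\,t\le B\delta_m(t+2\delta_m)$. This gives the claim if $t\ge\delta_m$. Otherwise $h(q,q')\le t<\delta_m$.

Let $x$ witness a split at $(q,m)$. Let $(q^\circ,m^\circ)$ be the split that defines $\pi(H)$, so $m^\circ\ge m$. Each of $x$ and $x^\circ$ is an allowed test for the other in (5), with $m'=m$. Thus $\operatorname{dens}_H(x,x^\circ)$ is within $\Lambda\eta_m(q)$ of $q$ and within $\Lambda\eta_m(q^\circ)$ of $q^\circ$. Testing $x^\circ$ against $e$ gives $|\pi(H)-q^\circ|\le\Lambda\eta_m(q^\circ)$. Two applications of (13) prove the first claim.

Since $d^e_{ij}=2$ for $i\ne j$, the number $s\operatorname{dens}_H(x^\circ,e)$ is a weighted average of Rayleigh quotients of $\mathbf L_H$ at the centered coordinate vectors of $x^\circ$. This proves the second claim, which holds by definition when there is no split. ∎

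### B. A concentration inequality for pairs of soft cuts

We use the following case of [16, Theorem 2.1]. Let $\mathbf G$ be the adjacency matrix of a graph on $n$ nodes with independent edges, whose largest edge probability is $p\ge1/n$. The following holds with probability at least $1-n^{-2}$. If $\mathbf G'$ is obtained by deleting all edges at any set of at most $10/p$ nodes, and has maximum degree $d'$, then
$$\|\mathbf G'-\mathbb E\mathbf G\|_2\le C(\sqrt{np}+\sqrt{d'}).$$
Constants in this subsection are absolute.

**Lemma 2.** *Let $\mathbf G$ contain each pair of a fixed nonempty set of pairs independently with probability $p\ge1/n$, and let $\mathbf R=\mathbf G-\mathbb E\mathbf G$. With probability at least $1-6/n^2$, for all $m$ and all soft cuts $x,y$ on $V$,*
$$\Big|\sum_{i,j}R_{ij}d^x_{ij}d^y_{ij}\Big|\le C_0\,\eta_m(p)\,Q_m(x,y).$$

*Proof.* By Bernstein's inequality, for fixed $I,J\subseteq V$,
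$$|\mathbf 1_I^T\mathbf R\mathbf 1_J|\le2\sqrt{p|I||J|u}+2u\tag{14}$$
except with probability $2e^{-u}$. Fix $m$, and write $\delta=\delta_m$, $\eta=\eta_m(p)$ and $\ell=m\delta^2=\log(en/m)$. Note that $\sum_Ie^{-\ell|I|}\le e^{m/e}$ and $m\ell\ge\max\{m,\log n\}$.

Apply (14) to all $I,J$ with
$$u=\ell(|I|+|J|+4m)\le4\delta^2(|I|+m)(|J|+m).$$
Apply it also to all $I$ and $J=V$, with $u=\delta^2(n|I|+4m^2)\ge\ell(|I|+4m)$. Each union bound costs at most $2n^{-3}$. For indicator vectors $\mathbf a,\mathbf b$, we obtain
$$|\mathbf a^T\mathbf R\mathbf b|\le8\eta(\|\mathbf a\|_1+m)(\|\mathbf b\|_1+m),\tag{15}$$
$$|\mathbf a^T\mathbf R\mathbf 1|\le8\eta(n\|\mathbf a\|_1+m^2).\tag{16}$$
For either sign of the left side, both sides are affine in each vector. So these bounds extend to all $\mathbf a,\mathbf b\in[0,1]^n$.

Next apply (14) with $J=V$, $|I|=k=\lceil1/p\rceil$ and $u=4npk$. There are at most $(enp)^k\le e^{npk}$ such sets $I$. Except with probability $2e^{-3n}$, each has degree sum at most $13npk$. Hence fewer than $1/p$ nodes have degree above $13np$.

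Let $T$ be the set of nodes of degree above $26n(p+\delta^2)$, so that $|T|<1/p$. Let $e_T$ be its degree sum. Since $\eta\le\frac32(p+\delta^2)$, (16) gives
$$e_T\le13n(p+\delta^2)|T|+8\eta m^2\le e_T/2+8\eta m^2 .$$
Delete the edges at $T$ and put $\mathbf R'=\mathbf G'-\mathbb E\mathbf G$. The entries of $\mathbf R-\mathbf R'$ are nonnegative and sum to at most $32\eta m^2$. The cited theorem and $\delta^2\ge1/m$ give
$$\|\mathbf R'\|_2\le C\sqrt{n(p+\delta^2)}\le C\eta\sqrt{nm}.$$
Consequently, for all vectors $u_i,v_j$ of norm at most one,
$$\Big|\sum_{i,j}R_{ij}\langle u_i,v_j\rangle\Big|\le C\eta\Big(n\sum_i\|u_i\|^2+m\sum_j\|v_j\|^2+m^2\Big).\tag{17}$$

Now use (1) with $\mathbf M=\mathbf R$. Bound the first term by (16) and the second by (15). Bound the last three by (17), taking $(u_i,v_i)$ to be $(a_iy_i,y_i)$, $(b_ix_i,x_i)$ and $(x_i\otimes y_i,x_i\otimes y_i)$ in turn. In each case $\sum_i\|u_i\|^2\le\omega(x,y)$, so every term is at most $C\eta Q_m(x,y)$.

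Over all $m$, the failure probability is at most $4n^{-2}+2e^{-3n}+n^{-2}\le6n^{-2}$. ∎

### C. Proof of Theorem 1

Let $\Gamma_k$ be the set of pairs with exactly one node in $V_k$. We work on the event that Lemma 2 holds for each of $\Gamma_1,\dots,\Gamma_K$. This event involves only inter-cluster edges, and the rest of the proof is deterministic.

Suppose $h(p,q)\le\kappa/\sqrt n$. Then for every $m$,
$$\eta_m(p)\le(1+\kappa)\eta_m(q),\qquad |p-q|\le(2\kappa+\kappa^2)\eta_m(q).$$
Also $\sum_{i,j}d^x_{ij}d^y_{ij}\le8Q_m(x,y)$, because $d^x_{ij}\le2(\|x_i\|^2+\|x_j\|^2)$. Therefore
$$\Big|\sum_{(i,j)\in\Gamma_k}(A_{ij}-q)d^x_{ij}d^y_{ij}\Big|\le g(\kappa)\,\eta_m(q)\,Q_m(x,y),\tag{18}$$
where $g(\kappa)=C_0(1+\kappa)+8(2\kappa+\kappa^2)$.

We use two simple constructions.

*Restriction.* Extend a soft cut $y$ on $V_k$ by zero vectors. The sums of $(A_{ij}-q)d^x_{ij}d^y_{ij}$ over $V\times V$ and over $V_k\times V_k$ then differ by exactly the sum in (18).

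*Centering.* Let $\mathbf X\in\mathcal X$ and $W\subseteq V$. For $i\in W$, put $x_i=(v_i-\bar v)/\sqrt2$, where $\bar v$ is the mean of the $v_i$ over $W$. Since $X_{ij}\ge0$, we have $\|v_i-v_j\|^2\le2$ and hence $\|x_i\|\le1$. So $x$ is a proper soft cut on $W$, with
$$d^x_{ij}=1-X_{ij},\qquad \mu(x)=\frac1{2|W|}\sum_{i,j\in W}(1-X_{ij}).\tag{19}$$

**Step 1: the estimate of $p$ and the choice of constants.** Let $q=\lceil np\rceil/n$, so that $h(p,q)\le1/\sqrt n$. Let $x_i$ be the $k$-th standard basis vector divided by $\sqrt2$ when $i\in V_k$. Then $d^x_{ij}=1-X^*_{ij}$ and $Q_m(x,y)\le2n(\mu(y)+m)$.

Every inter-cluster pair lies in exactly two of the $\Gamma_k$, and $K\le1/\rho$. So (18) shows that $(q,\mathbf X^*)$ satisfies (9) with $\tau_1=g(1)/\rho$. It follows that
$$\sum_{i,j}\widehat X_{ij}\le\sum_{i,j}X^*_{ij}\le(1-\rho)n^2.\tag{20}$$

Now let $x$ and $y$ be the centerings of $\widehat{\mathbf X}$ and $\mathbf X^*$ on $V$. By (19) and (20), $\mu(x),\mu(y)\ge\rho n/2$. By (2), $\sum d^x_{ij}d^y_{ij}\ge\rho^2n^2/2$. Constraint (9) with $m=n$ gives
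$$\Big|\sum(A_{ij}-\hat p)d^x_{ij}d^y_{ij}\Big|\le C\eta_n(\hat p)n^2 .$$
Since $d^y$ vanishes within clusters, Lemma 2 gives the same bound with $p$ in place of $\hat p$. Subtracting and using (13),
$$h(p,\hat p)\le\kappa/\sqrt n$$
for some $\kappa=\kappa(\rho)\ge1$. We now fix
$$\tau=g(\kappa),\qquad \varepsilon=\beta^2/8,\qquad \Lambda=(\tau_1+3\tau)/\varepsilon .$$
Then (18) holds with $q=\hat p$ and constant $\tau$.

If any cluster splits at $(\hat p,m)$, Lemma 1 gives $S\le(6\Lambda+\kappa)^2n\delta_m^2$. That is,
$$S\le C\frac nm\log\frac{en}m,\qquad\text{and hence}\qquad m\le Cn\,r(S).\tag{21}$$
For the last implication, either $m\le n/S$, or $\log(en/m)\le\log(eS)$.

We may assume that $S$ exceeds a large constant, since otherwise (6) is trivial. By (21), no cluster then splits at $(\hat p,\lfloor\varepsilon n\rfloor)$.

**Step 2: the coarse stage.** Let $x$ be the centering of $\widehat{\mathbf X}$ on $V_k$, and suppose $\mu(x)>\varepsilon n$. Let $y$ be proper on $V_k$ with $\mu(y)\ge m'$. Apply (9) and restriction, using in (18) the centering of $\widehat{\mathbf X}$ on $V$, for which $Q_{m'}\le3n(\mu(y)+m')$. This gives
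$$\Big|\sum_{i,j\in V_k}(A_{ij}-\hat p)d^x_{ij}d^y_{ij}\Big|\le2(\tau_1+3\tau)\,\eta_{m'}(\hat p)\,n\,\mu(y).$$
By (2), the denominator in (3) is at least $2\varepsilon n\mu(y)$. So $H_k$ splits at $(\hat p,\lfloor\varepsilon n\rfloor)$, a contradiction.

By (19), the sum of $1-\widehat X_{ij}$ within clusters is therefore at most $2\varepsilon n^2$. By (20), the sum of $\widehat X_{ij}$ between clusters is no larger. Writing $k(i)$ for the cluster of $i$,
$$\sum_i|N_i\triangle V_{k(i)}|\le2\sum_{i,j}|\widehat X_{ij}-X^*_{ij}|\le8\varepsilon n^2=\beta^2n^2 .$$

Call $i$ good if $|N_i\triangle V_{k(i)}|\le\beta n$. All but at most $\beta n$ nodes are good. Hence the set $N_i$ of every good node is central. Every central set is within $2\beta n$ of the set of a good node, and so within $3\beta n$ of a cluster.

Distinct clusters are at distance at least $96\beta n$. The separation rule thus selects at most one set near each cluster, and maximality selects at least one. So $\widehat K=K$ and, after reordering, $|U_k\triangle V_k|\le3\beta n$.

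**Step 3: Algorithm 1 terminates.** Fix $k$, and let $\mathbf Z^*$ be the candidate given by the sign vector of $V_k$. Let $\mathbf Z'$ be any candidate and $x=x(\mathbf Z^*,\mathbf Z')$. The weight $(1-Z^*_{ij})(1+Z'_{ij})/4$ equals $d^x_{ij}$ on $\Gamma_k$ and vanishes elsewhere. By (18), $\mathbf Z^*$ passes against every candidate with tolerance $\tau$. In particular, the programs in steps 2 and 4 are feasible.

Suppose the test in step 3 fails. Then one of the affine inequalities defining the convex set in step 4 is violated at $\mathbf Z'$ by at least
$$\tau\eta_m(\hat p)Q_m\ge\delta_m^2m^2\ge1 .$$
Its coefficients are at most 2 in absolute value for entries indexed by $V\times V$, and $O(n\log n)$ for entries in row 0. It is therefore $Cn^2$-Lipschitz in the Frobenius norm, and the projection moves $\mathbf Z'$ by at least $1/(Cn^2)$.

The convex set contains $\mathbf Z^*$, so $\|\mathbf Z'-\mathbf Z^*\|_F^2$ drops by at least $1/(C^2n^4)$. It starts below $4(n+1)^2$. The loop thus ends within $O(n^6)$ rounds.

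**Step 4: the final disagreement is a split.** Let $\mathbf Z,\mathbf Z'$ be the final candidates, and put $x=x(\mathbf Z,\mathbf Z')$ and $D=\mu(x)$. By (11), each node of $\widehat U_k\triangle V_k$ contributes at least $1/2$ to $\mu(x(\mathbf Z^*,\mathbf Z'))$. Since $\mathbf Z^*$ was feasible in step 2,
$$|\widehat U_k\triangle V_k|\le2D.\tag{22}$$
The weights in the two tests add up to $d^x_{ij}$:
$$\tfrac14(1-Z_{ij})(1+Z'_{ij})+\tfrac14(1-Z'_{ij})(1+Z_{ij})=d^x_{ij}.$$
Add the two tests and apply restriction. For every cluster $V_l$, every soft cut $y$ on $V_l$ and every $m'$,
$$\Big|\sum_{i,j\in V_l}(A_{ij}-\hat p)d^x_{ij}d^y_{ij}\Big|\le4\tau\,\eta_{m'}(\hat p)\,Q_{m'}(x,y).\tag{23}$$

We next check that $x$ is proper on each cluster. For fixed $i,j$, draw $(\sigma_i,\sigma_j)$ from $P_{ij}$ and, independently, $(\sigma'_i,\sigma'_j)$ from the corresponding distribution $P'_{ij}$ of $\mathbf Z'$. Expanding the inner product gives
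$$\langle x_i,x_j\rangle=\mathbb P(\sigma_i\ne\sigma_i',\ \sigma_j\ne\sigma_j')\ge0 .$$
If $\sigma_j\ne\sigma'_j$, one of the two equals $-z_j$. Hence, by (10),
$$\sum_{j\in V}\langle x_i,x_j\rangle\le\sum_{\alpha=\pm1}\sum_{j\in V}\Big(P'_i(-\alpha)P_{ij}(\alpha,-z_j)+P_i(-\alpha)P'_{ij}(\alpha,-z_j)\Big)\le6\beta n\|x_i\|^2 .$$
Since $6\beta n\le n_l/8$, the restriction of $x$ to $V_l$ is proper.

Choose $l$ with $D_l=\sum_{i\in V_l}\|x_i\|^2\ge D/K\ge\rho D$, and put $m=\lfloor\rho D\rfloor$. Let $1\le m'\le m$, and let $y$ be proper on $V_l$ with $\mu(y)\ge m'$. By (2),
$$Q_{m'}(x,y)\le\frac{4D_l\,\mu(y)+n_l\,\omega(x,y)}\rho\le\frac2\rho\sum_{i,j\in V_l}d^x_{ij}d^y_{ij}.$$
Since $\Lambda\ge8\tau/\rho$, (23) shows that either $m=0$ or $H_l$ splits at $(\hat p,m)$.

By (21), $D\le(m+1)/\rho\le Cn\,r(S)$. Here we used $n\,r(S)\ge1$, which holds because $S\le n$. A node lying in none of the sets $\widehat U_k\triangle V_k$ is correctly assigned, so summing (22) over $k$ proves (6). For large $S$ this sum is below $\rho n$, so all $K$ classes are nonempty. ∎

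### D. Proof of Corollary 1

Part (a) follows from the eigenvalue bounds in Lemma 1. For (b) and (c), take $x=e$, and let $y$ be proper with $\mu(y)\ge m'$. By (2), the denominator in (3) is at least $3s\mu(y)$.

In case (b), the numerator is at most $16s$. The density is then at most $6/m'\le\Lambda\eta_{m'}(0)$, so $H$ splits at $(0,s)$.

In case (c), apply Lemma 2 to the pairs inside $H$. Since $Q_{m'}(e,y)\le3s\mu(y)/\rho$ and $\Lambda\ge C_0/\rho$, the graph splits at $(q,s)$.

Both claims now follow from Lemma 1 and $\delta_s\le C/\sqrt n$. ∎

### E. Proof of Theorem 2

Write $h=h(p_0,p_1)$ and
$$m=\Big\lfloor\min\Big\{\frac n4,\frac{\log(2+S)}{32h^2}\Big\}\Big\rfloor .$$
Since $S\le n$, we have $n\,r(S)\ge\log n$. Hence $m\ge cn\,r(S)$, and $m\to\infty$ uniformly in $p_0,p_1$.

Choose the bisection uniformly at random. In each $V_k$, choose a uniform set $T_k$ of $m$ *special* nodes, and call the others *ordinary*. Inside $V_k$, independently join each pair that meets $T_k$ with probability $p_0$, and each other pair with probability $p_1$. This law does not depend on $p$. We show that for both values of $p$, every estimator has $\mathrm{err}\ge cn\,r(S)$ with probability $1-o(1)$.

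*Case $p=p_0$.* Reveal $V_1\setminus T_1$ and $V_2\setminus T_2$. Every pair containing a special node has edge probability $p_0$. The graph is thus independent of how the $2m$ special nodes are bisected. By Hoeffding's inequality for sampling without replacement, $\mathrm{err}\ge m/2$ except with probability $2e^{-m/8}$.

*Case $p=p_1$.* Reveal $T_1$ and $T_2$. Also reveal, as unordered pairs, a uniform matching between the ordinary nodes of the two clusters. There are $N\ge n/4$ pairs, and their orientations are independent fair bits.

All edges between ordinary nodes have probability $p_1$. The orientation of a pair therefore affects only its $4m$ possible edges to $T_1\cup T_2$, on which it interchanges $p_0$ and $p_1$. Since $p_0,p_1\le1/2$, the Hellinger affinity for one edge is at least $1-h^2\ge e^{-2h^2}$. The Bayes error of a test is at least a quarter of the squared affinity. So the Bayes error for one orientation satisfies
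$$\theta\ge\tfrac14e^{-16mh^2}\ge\tfrac14(2+S)^{-1/2}.$$
In particular, $N\theta\to\infty$.

Let $\theta_j$ be the smaller posterior probability of the two orientations of pair $j$. These are i.i.d. variables in $[0,1/2]$ with mean $\theta$. By Chebyshev's inequality, $\sum_j\theta_j\ge N\theta/2$ with probability $1-o(1)$.

Given the data, the orientations remain independent. For each of the two ways to match the output classes with the clusters, pair $j$ contains a mistake with probability at least $\theta_j$. A second use of Chebyshev's inequality gives, with probability $1-o(1)$,
$$\mathrm{err}\ge N\theta/4\ge\frac{n}{64\sqrt{2+S}}\ge cn\,r(S).$$

Finally, every number in $[0,1]$ is at $h$-distance at least $h/2$ from $p_0$ or from $p_1$. So for some $p\in\{p_0,p_1\}$, the event $h(p,\pi'(H_1))\ge h/2$ has probability at least $1/2$. The isomorphism types of $H_1$ and $H_2$ are i.i.d., so both clusters satisfy this inequality with probability at least $1/4$. Conditioned on that event, the error bound still holds with probability at least $1/2$ for large $n$. Some realization of the clusters therefore has both properties. ∎

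### F. Proof of Corollary 2

The range $p<1/n$ and the failure event of Theorem 1 contribute $O(1)$ to the integral. Substituting $t=\sqrt p-\sqrt{\pi(H_k)}$ for each $k$, the rest is at most
$$CnK\int_{\mathbb R}r(nt^2)\,dt\le C\sqrt n .$$

For the lower bound, take a uniform bisection with Erdős–Rényi clusters of density $1/4$. Let $|p-1/4|\le1/(10\sqrt n)$. Given the bisection, the Kullback–Leibler divergence of the graph from $G(n,1/4)$ is at most
$$\frac{n^2}4\cdot\frac{(p-1/4)^2}{3/16}\le\frac n{75}.$$
This bounds the mutual information between the graph and the bisection. A fixed bipartition has error at most $n/4$ with probability at most $2e^{-n/16}$. By Fano's inequality, every estimator has error above $n/4$ with probability at least $1/2$.

Integrating over these $p$ gives $c\sqrt n$. The law of the clusters does not depend on $p$, so Fubini's theorem yields fixed clusters with the same bound. ∎

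### G. Proof of Theorem 3

Let $\mathbf R$ be the centered adjacency matrix of the inter-cluster edges. By (14) with $u=4\log n$, all inter-cluster degrees are at most $13np$, except with probability $n^{-2}$. The theorem cited in Appendix B, with no edges deleted, then gives $\|\mathbf R\|_2\le\frac12C_2\sqrt{np}$ for a suitable $C_2$.

For $\mathbf X^*$, the inner sum in (7) equals $v_i(\mathbf R\xi)_i-\sum_jR_{ij}\xi_jv_j$. The left side of (7) is thus at most $4\|\mathbf R\|_2^2\|\xi\|^2$, and $\mathbf X^*$ is feasible.

Call a soft cut $x$ on a graph $H$ *$q$-compatible* if $\sum_ix_i=0$ and the operator
$$(\mathcal T\xi)_i=\sum_j(A^H_{ij}-q)(x_i-x_j)\xi_j$$
has norm at most $C_2\sqrt{nq}$. Let $x$ be $q$-compatible and $y$ be $q'$-compatible. Put
$$W_{ij}=\langle x_i,x_i-x_j\rangle\langle y_j,y_j-y_i\rangle .$$
Since both families are centered,
$$\sum_{i,j}W_{ij}=\mu(x)\mu(y)+\Big\|\sum_ix_i\otimes y_i\Big\|^2\ge\mu(x)\mu(y).$$
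Let $b_j=\|y_j\|^2$, and let $y^{(t)}$ be the vector of $t$-th coordinates of $y$. Then
$$\sum_{i,j}(A^H_{ij}-q)W_{ij}=\sum_i\langle x_i,(\mathcal T\mathbf b)_i\rangle-\sum_{t,i}y_i^{(t)}\langle x_i,(\mathcal Ty^{(t)})_i\rangle .$$
By Cauchy–Schwarz, each of the two terms has absolute value at most $C_2\sqrt{nq\,\mu(x)\mu(y)}$. Exchanging $x$ with $y$ and $i$ with $j$ gives the same estimate for $q'$. Subtracting,
$$h(q,q')\sqrt{\mu(x)\mu(y)}\le2C_2\sqrt n.\tag{24}$$

Let $\tilde\pi(H)$ be a value of $q'\in[0,1]$ that admits a compatible soft cut with the largest possible $\mu$. The maximum exists by compactness of the set of Gram matrices. By (24), every $q$-compatible $x$ satisfies
$$\mu(x)\,h(q,\tilde\pi(H))\le2C_2\sqrt n .$$

Restricting (7) to $V_k$ shows that the centering $x^{(k)}$ of $\widehat{\mathbf X}$ on $V_k$ is $p$-compatible. Also $\mu(x^{(k)})\le n_k$. As in Step 2 of Appendix C, optimality of $\widehat{\mathbf X}$ and (19) give
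$$\sum_{i,j}|\widehat X_{ij}-X^*_{ij}|\le4\sum_kn_k\,\mu(x^{(k)}),$$
which proves the theorem. ∎

## References

[1] P.-Y. Chen and A. O. Hero, "Phase transitions and a model order selection criterion for spectral graph clustering," *IEEE Trans. Signal Process.*, 2018. arXiv:1604.03159.

[2] P.-Y. Chen and A. O. Hero, "Phase transitions in spectral community detection," *IEEE Trans. Signal Process.*, 2015.

[3] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, 2011.

[4] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015.

[5] A. Y. Zhang and H. H. Zhou, "Minimax rates of community detection in stochastic block models," *Ann. Statist.*, 2016.

[6] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. System Sci.*, 2001.

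[7] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, "Approximation algorithms for semi-random partitioning problems," *STOC*, 2012. arXiv:1205.2234.

[8] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, "On the robustness of spectral algorithms for semirandom stochastic block models," *NeurIPS*, 2024. arXiv:2412.14315.

[9] O. Guédon and R. Vershynin, "Community detection in sparse networks via Grothendieck's inequality," *Probab. Theory Related Fields*, 2016.

[10] J. Ding, T. d'Orsi, R. Nasser, and D. Steurer, "Robust recovery for stochastic block models," *FOCS*, 2021.

[11] T. Gallai, "Transitiv orientierbare Graphen," *Acta Math. Acad. Sci. Hungar.*, 1967.

[12] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[13] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" *STOC*, 2008.

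[14] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, 1954.

[15] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, 2011.

[16] C. M. Le, E. Levina, and R. Vershynin, "Concentration and regularization of random graphs," *Random Structures Algorithms*, 2017. arXiv:1506.00669.
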